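\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Finite Sample Scaling Law for Composite Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the errors of a composite binary test depend on the number of i.i.d.\ observations, with no assumptions on the two classes or on the sample space. From any test on $n$ observations, and for every $N>n$, we construct a test on $N$ observations that reduces each error probability $\delta$, under every law, to at most $(A_n\delta)^{N/(n+1)}$, where $A_n=[12(n+1)]^3$. Majority voting attains about half of this power for large $N$ and gains nothing before $N=3n$. No general construction attains a power above $(N+1)/(n+1)$, and a factor polynomial in $n$ is necessary. It follows that the optimal error exponents of every composite problem are nondecreasing in the sample size, up to one observation and the factor $A_n$. Conversely, every family of Type II exponents that is nondecreasing in the sample size and nonincreasing in the Type I rate is realised, up to a factor of two in the errors, by some pair of classes. To this accuracy, monotonicity therefore characterises the finite sample error functions of composite testing. For integer powers we find the exact number of observations needed in the worst case. We also obtain a finite sample converse, with constants independent of the classes, that matches the R\'enyi achievability bound for compact convex classes with full support on a finite alphabet.
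\end{abstract}

\begin{IEEEkeywords}
Composite Hypothesis Testing, Minimax Testing, Finite Sample, Error Amplification, Error Exponent, Sample Complexity, R\'enyi Divergence, Fractional Matching
\end{IEEEkeywords}

%##################################################
\section{Introduction}

A binary test uses $n$ independent observations to choose between a null hypothesis and an alternative. It can fail by rejecting a true null, which is a Type I error, or by retaining a false one, which is a Type II error. When each hypothesis is a single law, the likelihood ratio is a product over the observations. Each observation then contributes equally, and both errors can be made to decay exponentially at rates given by R\'enyi divergences~\cite{hoeffding,blahut}. Bruno et al.~\cite{bruno} give finite sample bounds of this kind, and Pensia et al.~\cite{pensia} determine the sample complexity up to constant factors.

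When the hypotheses are classes of laws, this product structure is lost. The hardest instance is in general a pair of mixtures of product laws, or a limit of such pairs~\cite{larsson}, and it changes with $n$. Finite sample results have therefore relied on assumptions that restore a product. One is the existence of a least favourable pair~\cite{huber}. Another is convexity, which Goldenshluger, Juditsky, and Nemirovski~\cite{gjn} use to control both classes with a single likelihood ratio.

The starting point of this paper is the work of Vera-Sig\"uenza and Esposito~\cite{vera}. For convex, weakly compact classes satisfying a support condition, they use a joint R\'enyi projection to attain errors $e^{-nr}$ and $e^{-nE(r)}$ at every sample size, with an exponent $E(r)$ that does not depend on $n$. For classes with full support on a finite alphabet, they show that this exponent is asymptotically optimal and determine the polynomial prefactor. Their finite sample converse theorem is informative only above the critical Type I rate. Below that rate, where both errors are small, their matching lower bounds are asymptotic and involve constants that depend on the classes.

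Without such structure, much less survives. Mosonyi, Szil\'agyi, and Weiner~\cite{mosonyi} show that on infinite alphabets the composite exponents can be smaller than those of every pair. The exponent per observation can also vary greatly with the sample size. For example, Huang and Meyn~\cite{huang} find that in testing uniformity on $d$ symbols with $\sqrt d\ll n\ll d$, the logarithms of the errors are of order $n^2/d$. The limit $n\to\infty$ for fixed classes says little about such a regime. For an arbitrary class against a single law, Degenne and Serr\'e~\cite{degenne} prove a Stein lemma whose rate comes from a superadditive sequence. There, only one error must be exponentially small, and evidence from disjoint blocks can simply be multiplied.

This leaves a basic question. If $n$ observations make both errors small, how small can $N$ observations make them? The standard answer for general classes is to run the test on disjoint blocks and take a majority vote; see, for instance, \cite[App.~C]{gerber}. With $(2k-1)n$ observations, this turns an error $\delta$ into one of order $\delta^k$. It loses half of the exponent, and it gives nothing until the sample size has tripled. The same factor of two appears in the near optimality guarantee of \cite[Prop.~2.1]{gjn}.

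We show that neither loss is necessary. For every real $\kappa\geq1$, about $\kappa(n+1)$ observations raise both errors to the power $\kappa$, up to a polynomial factor. This includes values such as $\kappa=1.01$, for which the sample does not contain two disjoint blocks. We also show that this scaling law is essentially the only constraint relating the errors at different sample sizes.

\subsection{Contributions}
Write $\beta_n^\star(\varepsilon)$ for the optimal worst case Type II error at level $\varepsilon$, and set
\begin{equation*}
A_n:=[12(n+1)]^3,\qquad B_n:=9(n+1).
\end{equation*}
Observations are i.i.d.\ throughout. The classes and the sample space are arbitrary unless stated otherwise.

\begin{enumerate}
\item For every test on $n$ observations and every $N>n$, we construct a test on $N$ observations that reduces each error $\delta$ to at most $(A_n\delta)^{N/(n+1)}$. The construction calls the given test on overlapping subsamples and does not use the classes. See Section~\ref{sec:achievability}.

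\item We deduce that every composite problem has exponents $E_n(r)$, nondecreasing in $n$ and nonincreasing in $r$, that determine $\beta_n^\star$ up to one observation and a factor $A_n$ in each error. See Section~\ref{sec:converse}.

\item We show that every family of exponents with these two monotonicity properties is realised by a pair of classes on a Euclidean space, up to a factor of two in each error. See Section~\ref{sec:occur}.

\item We show that $k(n+1)-1$ observations are sufficient, and in the worst case necessary, to raise both errors to an integer power $k$. The accompanying factor $B_n^{k-1}$ is optimal apart from the constant $9$. This turns the asymptotic exponent of any composite problem into a finite sample converse. In the finite alphabet setting of~\cite{vera}, the R\'enyi achievability bound is thus optimal up to one observation and a factor $B_n$. See Sections~\ref{sec:integer} and~\ref{sec:renyi}.

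\item For the total error $\delta$, we replace $A_n$ by a factor of order $\log^3(1/\delta)$. We also extend the construction to both tails of a real valued statistic. See Sections~\ref{sec:free} and~\ref{sec:statistics}.
\end{enumerate}

%##################################################
\section{Problem formulation and definitions}

\subsection{Problem formulation}
Fix a measurable space $(\mathcal X,\mathcal F)$. A test on $n$ observations is a measurable map $\varphi:\mathcal X^n\to[0,1]$, whose value is the probability of rejecting the null. For a law $R$ on $\mathcal X$ we write
\begin{equation*}
R[\varphi]:=\mathbb E_{R^{\otimes n}}[\varphi(X^n)],
\end{equation*}
where the sample size is that of the test. The null class $\mathcal C_0$ and the alternative class $\mathcal C_1$ are nonempty sets of laws on $\mathcal X$. They need not be convex, compact, or dominated. For $\varepsilon\in(0,1)$, the optimal Type II error is
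\begin{equation*}
\beta_n^\star(\varepsilon):=\inf\Big\{\sup_{Q\in\mathcal C_1}Q[1-\varphi]\ :\ \sup_{P\in\mathcal C_0}P[\varphi]\leq\varepsilon\Big\},
\end{equation*}
and the optimal total error is
\begin{equation*}
\rho_n^\star:=\inf_{\varphi}\Big\{\sup_{P\in\mathcal C_0}P[\varphi]+\sup_{Q\in\mathcal C_1}Q[1-\varphi]\Big\}.
\end{equation*}
Both infima run over tests on $n$ observations. Logarithms are natural, $[N]:=\{1,\ldots,N\}$, and $x_S:=(x_i)_{i\in S}$.

\subsection{Definitions}

\begin{definition}
Let $\kappa>0$ and $M<\infty$. A test $\Phi$ is a \emph{$(\kappa,M)$-amplification} of a test $\varphi$ if, for every law $R$ on $\mathcal X$,
\begin{equation*}
R[\Phi]\leq M\,R[\varphi]^{\kappa}
\qquad\text{and}\qquad
R[1-\Phi]\leq M\,R[1-\varphi]^{\kappa}.
\end{equation*}
\end{definition}
The first inequality controls the Type I error and the second the Type II error, whatever the classes may be.

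\begin{definition}
Let $\theta\in(0,1]$. A family of subsets of $[N]$ is \emph{$\theta$-balanced} if the vector $(\theta,\ldots,\theta)$ lies in the convex hull of the indicator vectors of its members.
\end{definition}
A partition of $[N]$ into $k$ blocks is $(1/k)$-balanced. In general, a $\theta$-balanced family carries a perfect fractional matching of size $1/\theta$, and plays the role of $1/\theta$ disjoint blocks.

\begin{definition}
An \emph{exponent profile} is a sequence of functions $E_n:(0,\infty)\to[0,\infty]$, $n\geq1$, such that $E_n(r)$ is nondecreasing in $n$ and nonincreasing in $r$.
\end{definition}

%##################################################
\section{Bounds}

\subsection{Achievability bound}
\label{sec:achievability}

We run the given test on a polynomial number of subsamples, and reject when the rejecting subsamples form a balanced family. Two facts are needed. A balanced family of wrong decisions must be unlikely, and one of the two decisions must always be supported by a balanced family. The first fact is the following inequality.

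\begin{lemma}
\label{lem:balanced}
Let $X_1,\ldots,X_N$ be independent and let $\theta\in(0,1]$. For each $j$ in a finite set, let $S_j\subseteq[N]$ and let $\Omega_j$ be an event determined by $X_{S_j}$. Then
\begin{equation*}
\mathbb P\big(\{S_j:\Omega_j\text{ occurs}\}\text{ is $\theta$-balanced}\big)
\leq\Big(\sum_j\mathbb P(\Omega_j)\Big)^{1/\theta}.
\end{equation*}
\end{lemma}
Appendix~\ref{app:balanced} contains the proof.

Lemma~\ref{lem:balanced} is a fractional counterpart of the disjointness lemma of Erd\H{o}s and Tetali~\cite{erdos}. When the balanced family and its weights are fixed in advance, a bound of this form follows from the inequalities of Shearer~\cite{shearer} and Finner~\cite{finner}. Here they depend on the data, and a union bound over them would cost an exponential factor. We avoid that cost by applying the chain rule argument behind Shearer's inequality pointwise.

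The second fact is a colouring statement. The test is evaluated on a set $I$, and the decision is charged to a slightly larger set $S$.

\begin{lemma}
\label{lem:colouring}
Let $N>n\geq1$ and $\theta=(n+1)/N$. There is a collection $\mathcal J$ of at most $405(n+1)N^2$ pairs $(I,S)$, with $I\subseteq S\subseteq[N]$ and $|I|\geq n$, that has the following property. Whenever each set $I$ is coloured red or blue, at least one of the families
\begin{equation*}
\{S:(I,S)\in\mathcal J,\ I\text{ red}\},\qquad
\{S:(I,S)\in\mathcal J,\ I\text{ blue}\}
\end{equation*}
is $\theta$-balanced.
\end{lemma}
The proof, in Appendix~\ref{app:colouring}, uses a fair division theorem of Stromquist and Woodall~\cite{stromquist}. That theorem allows us to work only with unions of two cyclic intervals, which keeps $\mathcal J$ of polynomial size.

These lemmas lead to our main result.

\begin{theorem}
\label{thm:main}
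Let $N>n\geq1$. For every test $\varphi$ on $n$ observations there is a test $\Phi$ on $N$ observations such that, for every law $R$ on $\mathcal X$,
\begin{equation}
R[\Phi]\leq\big(A_n\,R[\varphi]\big)^{N/(n+1)},
\qquad
R[1-\Phi]\leq\big(A_n\,R[1-\varphi]\big)^{N/(n+1)}.
\label{eq:main}
\end{equation}
\end{theorem}
Appendix~\ref{app:main} contains the proof.

For $N\leq2(n+1)$, evaluating $\Phi$ takes $O(n^3)$ calls to $\varphi$ and one linear feasibility problem. For larger $N$, the proof gives a smaller factor than $A_n$, of order $n^{1+2/k}$ with $k=\lfloor N/(n+1)\rfloor$. Applying Theorem~\ref{thm:main} to nearly optimal tests gives the scaling law for the minimax errors.

\begin{corollary}
\label{cor:scaling}
For all classes $\mathcal C_0,\mathcal C_1$, all $N>n\geq1$, and $0<\varepsilon<1/A_n$,
\begin{equation}
\beta_N^\star\big((A_n\varepsilon)^{N/(n+1)}\big)\leq\big(A_n\beta_n^\star(\varepsilon)\big)^{N/(n+1)},
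\qquad
\rho_N^\star\leq(A_n\rho_n^\star)^{N/(n+1)}.
\label{eq:scaling}
\end{equation}
In particular, $\rho_{m+n+2}^\star\leq A_mA_n\,\rho_m^\star\rho_n^\star$ for all $m,n\geq1$.
\end{corollary}
See Appendix~\ref{app:scaling} for the proof.

\subsection{Converse bound}
\label{sec:converse}

Read from $N$ down to $n$, inequality~\eqref{eq:scaling} is a converse: a lower bound at one sample size gives a lower bound at every smaller one. To express this, define
\begin{equation}
E_n(r):=\inf_{N\geq n}\Big\{-\frac1N\log\beta_N^\star(e^{-Nr})\Big\},\qquad r>0.
\label{eq:profile}
\end{equation}

\begin{theorem}
\label{thm:sandwich}
For all classes $\mathcal C_0,\mathcal C_1$, the functions~\eqref{eq:profile} form an exponent profile. For every $n\geq1$ and $r>0$,
\begin{equation}
\beta_n^\star(e^{-nr})\leq e^{-nE_n(r)},
\qquad
\beta_n^\star\Big(\frac{e^{-(n+1)r}}{A_n}\Big)\geq\frac{e^{-(n+1)E_n(r)}}{A_n}.
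\label{eq:sandwich}
\end{equation}
\end{theorem}
See Appendix~\ref{app:sandwich} for the proof.

The content of Theorem~\ref{thm:sandwich} is the second inequality. No test on $n$ observations can do substantially better, per observation, than what is achievable at every larger sample size.

%##################################################
\section{Which error functions occur?}
\label{sec:occur}

For the convex classes of~\cite{vera}, the achievable exponent is independent of $n$ and convex in $r$. It is natural to ask whether some further regularity of this kind holds for all classes. The next theorem shows that it does not.

\begin{theorem}
\label{thm:realise}
For every exponent profile $(E_n)$ there are classes $\mathcal C_0,\mathcal C_1$ of Borel laws on $\mathbb R^5$ such that, for every $n\geq1$ and $r>0$,
\begin{equation}
\beta_n^\star(e^{-nr})\leq e^{-nE_n(r)},
\qquad
\beta_n^\star\Big(\frac{e^{-nr}}{2}\Big)\geq\frac{e^{-nE_n(r)}}{2}.
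\label{eq:realise}
\end{equation}
\end{theorem}
The construction, in Appendix~\ref{app:realise}, combines an erasure channel with a real version of Shamir's secret sharing scheme~\cite{shamir}.

The bounds~\eqref{eq:realise} imply the bounds~\eqref{eq:sandwich}. Thus every composite problem satisfies~\eqref{eq:sandwich} for some exponent profile, and every exponent profile arises in this way. To the accuracy of~\eqref{eq:sandwich}, this describes all the functions $(n,\varepsilon)\mapsto\beta_n^\star(\varepsilon)$ that composite testing can produce. The description concerns the regime in which both errors are small. It does not resolve Type II errors close to one.

%##################################################
\section{Refining the analysis}

We now examine the two losses in Theorem~\ref{thm:main}, namely the additional observation and the polynomial factor.

\subsection{Integer powers and optimality}
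\label{sec:integer}

\begin{theorem}
\label{thm:integer}
For all $n,k\geq1$, every test on $n$ observations has a $(k,B_n^{k-1})$-amplification on $k(n+1)-1$ observations. For $k=2$, the factor $B_n$ can be replaced by $2n+1$.
\end{theorem}
The proof, in Appendix~\ref{app:integer}, does not use any earlier result of this paper.

The number $k(n+1)-1$ comes from the two colour case of the theorem of Alon, Frankl, and Lov\'asz~\cite{afl}. Every colouring of the $n$-subsets of a set of this size with two colours contains $k$ disjoint subsets of one colour. We need a counting version, and show that such $k$-tuples make up a fraction at least $B_n^{-(k-1)}$ of all disjoint $k$-tuples.

\begin{proposition}
\label{prop:optimal}
Let $\mathcal X=\{0,1\}$ and $\varphi(x^n)=\max_ix_i$. If $\varphi$ has a $(\kappa,M)$-amplification on $N$ observations, with $\kappa\geq1$, then $N+1\geq\kappa(n+1)$. If moreover $\kappa=k$ is an integer and $N+1=k(n+1)$, then
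\begin{equation*}
M\geq\binom{N}{k-1}\geq(n+1)^{k-1}.
\end{equation*}
\end{proposition}
See Appendix~\ref{app:optimal} for the proof.

Hence the power in Theorem~\ref{thm:main} is within $1/(n+1)$ of the best possible, and the sample size in Theorem~\ref{thm:integer} is exact. For $k=2$ the factor $2n+1$ is exact as well.

A polynomial factor is also necessary in~\eqref{eq:main} and~\eqref{eq:scaling}. For $\mathcal N(0,1)$ against $\mathcal N(1,1)$ we have $\rho_n^\star=\Theta(n^{-1/2}e^{-n/8})$. Letting $N\to\infty$ in~\eqref{eq:scaling} shows that any valid replacement for $A_n$ is at least a constant multiple of $\sqrt n$.

\subsection{A converse matching the R\'enyi achievability bound}
\label{sec:renyi}

The limit of the profile~\eqref{eq:profile} is the asymptotic Type II exponent
\begin{equation*}
E(r):=\liminf_{N\to\infty}-\frac1N\log\beta_N^\star(e^{-Nr}).
\end{equation*}
Let $D$ and $D_\lambda$ denote the Kullback Leibler and R\'enyi divergences. For classes, $D(\mathcal C_1\|\mathcal C_0)$ and $D_\lambda(\mathcal C_1\|\mathcal C_0)$ are the infima over pairs.

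\begin{corollary}
\label{cor:renyi}
For all classes $\mathcal C_0,\mathcal C_1$, all $n\geq1$, and $r>0$,
\begin{equation}
\beta_n^\star\Big(\frac{e^{-(n+1)r}}{9(n+1)}\Big)\geq\frac{e^{-(n+1)E(r)}}{9(n+1)}.
\label{eq:renyi}
\end{equation}
If the classes are compact and convex with full support on a finite alphabet, and $0<r<D(\mathcal C_1\|\mathcal C_0)$, then~\eqref{eq:renyi} holds with
\begin{equation}
E(r)=\max_{0<\lambda<1}\frac{1-\lambda}{\lambda}\big[D_\lambda(\mathcal C_1\|\mathcal C_0)-r\big].
\label{eq:vera}
\end{equation}
\end{corollary}
Appendix~\ref{app:renyi} contains the proof.

In the second case, the projected likelihood ratio test of \cite[Thm.~2]{vera} on $n+1$ observations has errors at most $e^{-(n+1)r}$ and $e^{-(n+1)E(r)}$. By~\eqref{eq:renyi}, no test on $n$ observations improves both guarantees by more than a factor $9(n+1)$. This factor does not depend on the alphabet, the classes, or the rate.

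\subsection{A factor independent of the sample size}
\label{sec:free}

When $n$ is much larger than the logarithm of the inverse error, it is better to group the observations before applying Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:free}
Let $N>n\geq1$, let $m\geq4$ be an integer, and put $\gamma=(1-3/m)N/(n+1)$. Every test on $n$ observations has a $(\gamma,A_m^\gamma)$-amplification on $N$ observations. Consequently, for all classes and all $L>0$,
\begin{equation}
\rho_n^\star\leq e^{-L}
\quad\Longrightarrow\quad
\rho_N^\star\leq\exp\Big\{-\frac{N}{n+1}\big[L-3\log(L+2)-11\big]\Big\}.
\label{eq:free}
\end{equation}
\end{proposition}
See Appendix~\ref{app:free} for the proof.

Let $n^\star(\delta)$ be the least $n$ with $\rho_n^\star\leq\delta$. Then~\eqref{eq:free} gives, for every real $\kappa\geq1$,
\begin{equation*}
n^\star(\delta^\kappa)\leq\Big\lceil(1+o(1))\,\kappa\,\big(n^\star(\delta)+1\big)\Big\rceil
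\qquad\text{as }\delta\downarrow0,
\end{equation*}
where the $o(1)$ term depends on $\delta$ alone.

\subsection{Real valued statistics}
\label{sec:statistics}

Majority voting for tests corresponds to the median of block estimates in estimation. Lemmas~\ref{lem:balanced} and~\ref{lem:colouring} give a replacement for that median.

\begin{corollary}
\label{cor:statistics}
Let $N>n\geq1$ and $C=405(n+1)N^2$. For every measurable $\tau_n:\mathcal X^n\to\mathbb R$ there is a measurable $\tau_N:\mathcal X^N\to\mathbb R$ such that, under every i.i.d.\ law and for every $t\in\mathbb R$,
\begin{equation*}
\mathbb P(\tau_N\geq t)\leq\big[C\,\mathbb P(\tau_n\geq t)\big]^{N/(n+1)},
\qquad
\mathbb P(\tau_N\leq t)\leq\big[C\,\mathbb P(\tau_n\leq t)\big]^{N/(n+1)}.
\end{equation*}
\end{corollary}
See Appendix~\ref{app:statistics} for the proof.

%##################################################
\section{Conclusion}

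The logarithms of the optimal errors of any composite i.i.d.\ testing problem grow at least in proportion to the sample size, up to one observation and a polynomial factor in the errors. This holds between any two sample sizes and is achieved by a rule that does not know the classes. To the same accuracy, there is no other general constraint. Assumptions such as convexity are needed to compute the exponents, but not to transfer them from one sample size to another.

Some questions are left open. The least power of $n$ that can replace the cube in $A_n$ lies between $1/2$ and $3$, and we have not determined it. For integer powers, we do not know whether the lower bound $\binom{k(n+1)-1}{k-1}$ is attained for all $k\geq3$. Finally, our tests evaluate $\varphi$ on overlapping subsamples. They therefore do not apply directly to quantum states, where a measurement can destroy the sample.

%##################################################
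\appendices

\section{Bounds}

\subsection{Proof of Lemma~\ref{lem:balanced}}
\label{app:balanced}

\begin{IEEEproof}
Let $G$ be the event in the lemma, and assume that $p:=\mathbb P(G)>0$. For $0\leq i\leq N$, let $g_i(x_1,\ldots,x_i)$ be the integral of $\mathbf 1_G$ over the last $N-i$ coordinates. Thus $g_0=p$ and $g_N=\mathbf 1_G$. Put $\ell_i:=g_i/g_{i-1}$ when $g_{i-1}>0$, and $\ell_i:=1$ otherwise. Then $\ell_i$ depends only on $x_1,\ldots,x_i$, and its integral over $x_i$ is one for every value of the earlier coordinates.

Define
\begin{equation*}
Y_j:=\prod_{i\notin S_j}\ell_i .
\end{equation*}
Fix the coordinates in $S_j$, which determine $\Omega_j$, and integrate over the remaining coordinates in decreasing order of index. At each step, only the factor with the largest remaining index depends on the variable of integration, and that factor integrates to one. Hence
\begin{equation}
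\mathbb E[\mathbf 1_{\Omega_j}Y_j]=\mathbb P(\Omega_j).
\label{eq:hybrid}
\end{equation}

Since $\mathbb P(G\cap\{g_i=0\})=\mathbb E[g_i\mathbf 1\{g_i=0\}]=0$, almost every point of $G$ has all $g_i>0$. At such a point, $\prod_{i=1}^N\ell_i=1/p$. There is also a probability vector $(\pi_j)$, depending on the point and supported on the events that occur, with $\sum_{j:\,i\in S_j}\pi_j=\theta$ for every $i$. Therefore
\begin{equation*}
\prod_jY_j^{\pi_j}=\prod_{i=1}^N\ell_i^{1-\theta}=p^{\theta-1},
\end{equation*}
so some event $\Omega_j$ that occurs has $Y_j\geq p^{\theta-1}$. This shows that, almost surely,
\begin{equation*}
p^{\theta-1}\mathbf 1_G\leq\sum_j\mathbf 1_{\Omega_j}Y_j .
\end{equation*}
Taking expectations and using~\eqref{eq:hybrid} gives $p^\theta\leq\sum_j\mathbb P(\Omega_j)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:colouring}}
\label{app:colouring}

We use the following theorem of Stromquist and Woodall~\cite{stromquist}. Given $d\geq2$ nonatomic Borel probability measures on a circle and $\theta\in[0,1]$, there is a union of at most $d-1$ arcs to which each measure assigns mass exactly $\theta$. We need the case $d=3$.

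\begin{IEEEproof}
Read indices modulo $N$. A \emph{run} is specified by a first index $a$ and a length $l\geq1$. It consists of the indices $a,\ldots,a+l-1$, and its ends are $a$ and $a+l-1$. A \emph{frame} is an ordered pair of runs, possibly overlapping, whose lengths sum to one of $n+1,\ldots,n+4$. For a frame, let $T$ be the union of its runs and $F$ the set of their ends, so that $|F|\leq4$. Let $\mathcal J$ consist of all pairs $(I,S)$ with $|I|\geq n$ such that, for some frame,
\begin{equation}
T\setminus F\subseteq I\subseteq S\subseteq T.
\label{eq:frame}
\end{equation}
There are $N^2$ choices of first indices and $4n+6\leq5(n+1)$ choices of lengths. Each frame gives at most $3^4$ pairs. Hence $|\mathcal J|\leq405(n+1)N^2$.

Suppose that neither family is $\theta$-balanced. For $w\in\mathbb R^N$, write $w(S)=\sum_{i\in S}w_i$. Strictly separating $(\theta,\ldots,\theta)$ from each of the two convex hulls gives $w,w'\in\mathbb R^N$ such that, for $(I,S)\in\mathcal J$,
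\begin{equation}
w(S)>\theta\,w([N])\ \text{ if $I$ is red},
\qquad
w'(S)>\theta\,w'([N])\ \text{ if $I$ is blue}.
\label{eq:separation}
\end{equation}
If a family is empty, the corresponding vector is arbitrary.

Divide a circle of length $N$ into unit cells, indexed by $[N]$ in cyclic order. Choose $c$ so large that all $w_i+c$ and $w_i'+c$ are positive. Consider the three probability measures whose densities on cell $i$ are proportional to $1$, to $w_i+c$, and to $w_i'+c$. The theorem of Stromquist and Woodall gives a union $K$ of at most two arcs with mass $\theta$ under each. Let $y_i$ be the length of the part of $K$ in cell $i$. Then
\begin{equation}
\sum_iy_i=n+1,\qquad w\cdot y=\theta\,w([N]),\qquad w'\cdot y=\theta\,w'([N]).
\label{eq:split}
\end{equation}
Write $K$ as two arcs of positive length with disjoint interiors, splitting a single arc if necessary. An arc $[s,s+u]$ is covered by a run of cells of length $\lceil s+u\rceil-\lfloor s\rfloor\in[u,u+2)$, and it contains every cell of that run except possibly the ends. The two lengths sum to an integer in $[n+1,n+5)$, so the two runs form a frame. For this frame, $y_i=1$ on $T\setminus F$ and $y_i=0$ outside $T$.

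Next we round $y$. The polytope
\begin{equation*}
\big\{z\in[0,1]^N:\ z_i=y_i\text{ for }i\notin F,\quad w\cdot z=w\cdot y,\quad w'\cdot z=w'\cdot y\big\}
\end{equation*}
contains $y$. Let $z$ be a vertex maximising $\sum_iz_i$. At most two coordinates of $z$ lie in $(0,1)$. Indeed, three such coordinates would belong to $F$ and would support a nonzero direction orthogonal to $w$ and $w'$, along which $z$ could be moved both ways. Since $\sum_iz_i\geq n+1$, the set $I:=\{i:z_i=1\}$ has more than $n-1$ elements. Thus $|I|\geq n$.

Suppose that $I$ is red, and put
\begin{equation*}
S:=I\cup\{i:\ 0<z_i<1,\ w_i<0\}.
\end{equation*}
Then $(I,S)$ satisfies~\eqref{eq:frame}, so it belongs to $\mathcal J$. By~\eqref{eq:split}, $w(S)\leq w\cdot z=\theta\,w([N])$, which contradicts~\eqref{eq:separation}. If $I$ is blue, the same argument applies with $w'$ in place of $w$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
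\label{app:main}

\begin{IEEEproof}
Put $\kappa=N/(n+1)$ and $\theta=1/\kappa$, and take $\mathcal J$ from Lemma~\ref{lem:colouring}. To handle randomisation, attach to each $X_i$ an independent variable $\omega_i$, uniform on $[0,1)$. For a set $I$ with $|I|\geq n$, let $I^\circ$ consist of its $n$ smallest elements. Colour $I$ red if the fractional part of $\sum_{i\in I^\circ}\omega_i$ is less than $\varphi(X_{I^\circ})$, and blue otherwise. For $(I,S)\in\mathcal J$, the colour of $I$ is determined by the pairs $(X_i,\omega_i)$ with $i\in S$. Under a law $R$, it is red with probability $R[\varphi]$.

Reject when the red family in Lemma~\ref{lem:colouring} is $\theta$-balanced, and let $\Phi(x^N)$ be the probability of this event over the $\omega_i$. By Lemma~\ref{lem:colouring}, whenever we do not reject, the blue family is $\theta$-balanced. Applying Lemma~\ref{lem:balanced} to the independent pairs $(X_i,\omega_i)$, once for each colour, gives
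\begin{equation*}
R[\Phi]\leq\big(|\mathcal J|\,R[\varphi]\big)^\kappa,
\qquad
R[1-\Phi]\leq\big(|\mathcal J|\,R[1-\varphi]\big)^\kappa .
\end{equation*}
If $N\leq2(n+1)$, then $|\mathcal J|\leq1620(n+1)^3\leq A_n$, which proves the theorem in that range.

For general $N$, put $k=\lfloor\kappa\rfloor$ and $n_1=k(n+1)-1$, so that $n_1<N\leq2(n_1+1)$. Theorem~\ref{thm:integer} gives a $(k,B_n^{k-1})$-amplification of $\varphi$ on $n_1$ observations. Apply the case just proved to that test. Since $A_{n_1}=k^3A_n\leq8^{k-1}A_n$, the resulting test satisfies
\begin{equation*}
R[\Phi]\leq\big(A_{n_1}B_n^{k-1}R[\varphi]^k\big)^{\kappa/k}
\leq\big(A_n^{1/k}(8B_n)^{1-1/k}R[\varphi]\big)^{\kappa}.
\end{equation*}
The same bound holds with $1-\Phi$ and $1-\varphi$. Finally, $8B_n\leq A_n$, which gives~\eqref{eq:main}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:scaling}}
\label{app:scaling}

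\begin{IEEEproof}
Put $\kappa=N/(n+1)\geq1$. If a test on $n$ observations has worst case errors $\alpha$ and $\beta$, then the test of Theorem~\ref{thm:main} has worst case errors at most $(A_n\alpha)^\kappa$ and $(A_n\beta)^\kappa$. Their sum is at most $(A_n(\alpha+\beta))^\kappa$. Taking infima over tests gives~\eqref{eq:scaling}. For $N=m+n+2$, multiply the inequalities $(\rho_N^\star)^{(m+1)/N}\leq A_m\rho_m^\star$ and $(\rho_N^\star)^{(n+1)/N}\leq A_n\rho_n^\star$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sandwich}}
\label{app:sandwich}

\begin{IEEEproof}
The profile properties and the first inequality follow from~\eqref{eq:profile}, because $\beta_N^\star$ is nonincreasing in the level and at most one.

Put $\varepsilon=e^{-(n+1)r}/A_n$ and $v=A_n\beta_n^\star(\varepsilon)$. We must show that $v\geq e^{-(n+1)E_n(r)}$, so we may assume that $v\leq1$. For $N>n$, Corollary~\ref{cor:scaling} gives
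\begin{equation*}
\beta_N^\star(e^{-Nr})\leq v^{N/(n+1)}.
\end{equation*}
This also holds for $N=n$, since $\beta_n^\star(e^{-nr})\leq\beta_n^\star(\varepsilon)\leq v\leq v^{n/(n+1)}$. Every term in~\eqref{eq:profile} is therefore at least $-(\log v)/(n+1)$, as required.
\end{IEEEproof}

%##################################################
\section{Realising an exponent profile}

\subsection{Proof of Theorem~\ref{thm:realise}}
\label{app:realise}

\begin{IEEEproof}
For $h\in\{0,1\}$, the class $\mathcal C_h$ contains one law for each integer $m\geq1$, each $a>0$, and each real polynomial $f$ of degree at most $m$ with $f(0)=h$. It is the law of
\begin{equation*}
\big(m,\ a,\ Z,\ U,\ f(U)\big)\in\mathbb R^5,
\end{equation*}
where $U$ is uniform on $(0,1)$ and $Z\in\{h,2\}$ is independent of $U$. The value $Z=2$ represents an erasure. It has probability $e^{-a}$ if $h=0$, and $e^{-E_m(a)}$ if $h=1$.

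For the first inequality in~\eqref{eq:realise}, read $m$ and $a$ from the first observation. If some $Z_i\neq2$, then $h$ is revealed. If $n>m$, then the $U_i$ are almost surely distinct, and interpolation recovers $h=f(0)$. In the remaining case, reject exactly when $a\geq r$. A Type I error requires $a\geq r$ and $n$ erasures, so its probability is at most $e^{-nr}$. A Type II error requires $m\geq n$, $a<r$, and $n$ erasures. Its probability is then at most $e^{-nE_m(a)}\leq e^{-nE_n(r)}$, by the two monotonicity properties.

For the second inequality, fix a test with Type I error at most $e^{-nr}/2$. Take $m=n$ and $a=r$, and draw the polynomial at random as
\begin{equation*}
f(u)=h+\sigma\sum_{j=1}^nG_ju^j,
\end{equation*}
where $G=(G_1,\ldots,G_n)$ is standard Gaussian. Almost surely the $U_i$ are distinct and nonzero, so the matrix $V=(U_i^j)_{i,j=1}^n$ is invertible. Given the $U_i$, the vector $(f(U_i))_{i=1}^n$ is Gaussian with mean $(h,\ldots,h)$ and covariance $\sigma^2VV^{\top}$. The total variation distance between its laws for $h=0$ and $h=1$ tends to zero as $\sigma\to\infty$. By dominated convergence, the same holds for the joint laws of $(U_i,f(U_i))_{i=1}^n$.

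Let $t_h$ be the mean of the test under this joint law when all $Z_i$ are set equal to $2$. Then $t_1-t_0\to0$ as $\sigma\to\infty$. Averaging the Type I constraint over $f$ gives $e^{-nr}t_0\leq e^{-nr}/2$, so $t_0\leq1/2$. The worst case Type II error is at least its average over $f$, and hence at least $e^{-nE_n(r)}(1-t_1)$. Letting $\sigma\to\infty$ completes the proof.
\end{IEEEproof}

%##################################################
\section{Refining the analysis}

\subsection{Proof of Theorem~\ref{thm:integer}}
\label{app:integer}

\begin{IEEEproof}
Averaging $\varphi$ over permutations of its arguments leaves every $R[\varphi]$ unchanged, so assume that $\varphi$ is symmetric. For a sample $x$ of size at least $kn$, let $(S_1,\ldots,S_k)$ be a uniformly random tuple of disjoint $n$-sets of indices, and define
\begin{equation*}
U_k(x):=\mathbb E\prod_{i=1}^k\varphi(x_{S_i}),
\qquad
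V_k(x):=\mathbb E\prod_{i=1}^k\big(1-\varphi(x_{S_i})\big).
\end{equation*}
Put $N_k=k(n+1)-1$. Let $M_k=M_k(n)\in[1,\infty]$ be the supremum of $1/(U_k+V_k)$ over $\mathcal X^{N_k}$ and over all symmetric tests on $n$ observations. Clearly $M_1=1$. If $M_k<\infty$, then $\psi_k:=U_k/(U_k+V_k)$ is a symmetric test on $N_k$ observations, and
\begin{equation}
\psi_k\leq M_kU_k,\qquad 1-\psi_k\leq M_kV_k .
\label{eq:psi}
\end{equation}
Disjoint blocks are independent, so $R[U_k]=R[\varphi]^k$ and $R[V_k]=R[1-\varphi]^k$. Thus $\psi_k$ is a $(k,M_k)$-amplification. It remains to bound $M_k$, which we do by two recursions.

\emph{Adding one block.} Suppose that $M_k<\infty$ and fix $x\in\mathcal X^{N_{k+1}}$. Order its indices uniformly at random. For $0\leq t\leq kn$, let $W_t$ be the set of indices in positions $t+1,\ldots,t+n$. Given the ordering, let the $\xi_t$ be independent Bernoulli variables with means $\varphi(x_{W_t})$. Either $\xi_0=\xi_n=\cdots=\xi_{kn}$, or $\xi_t\neq\xi_{t+1}$ for some $t<kn$. The windows $W_0,W_n,\ldots,W_{kn}$ are disjoint, so
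\begin{equation}
1\leq U_{k+1}(x)+V_{k+1}(x)+kn\,\mathbb P(\xi_0\neq\xi_1).
\label{eq:windows}
\end{equation}
The set $T=W_0\cup W_1$ is a uniformly random $(n+1)$-set. Given $T$, both $\xi_0$ and $\xi_1$ have mean $U_1(x_T)$. Hence
\begin{equation*}
\mathbb P(\xi_0\neq\xi_1)\leq2\,\mathbb E\min\{U_1(x_T),V_1(x_T)\}.
\end{equation*}
The complement of $T$ has $N_k$ elements, so
\begin{align*}
U_{k+1}(x)+V_{k+1}(x)
&=\mathbb E\big[U_1(x_T)U_k(x_{T^c})+V_1(x_T)V_k(x_{T^c})\big]\\
&\geq\frac{1}{M_k}\,\mathbb E\min\{U_1(x_T),V_1(x_T)\}.
\end{align*}
Substituting in~\eqref{eq:windows} gives
\begin{equation}
M_{k+1}\leq1+2knM_k .
\label{eq:increment}
\end{equation}
In particular, $M_2(n)\leq2n+1$ for every $n$.

\emph{Doubling.} Fix $x\in\mathcal X^{N_{2k}}$ and note that $N_{2k}=2N_k+1$. Let $S,S'$ be uniformly random disjoint $N_k$-sets. By~\eqref{eq:psi},
\begin{align*}
U_{2k}(x)+V_{2k}(x)
&=\mathbb E\big[U_k(x_S)U_k(x_{S'})+V_k(x_S)V_k(x_{S'})\big]\\
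&\geq\frac1{M_k^{2}}\,\mathbb E\big[\psi_k(x_S)\psi_k(x_{S'})+(1-\psi_k(x_S))(1-\psi_k(x_{S'}))\big].
\end{align*}
The last expectation is at least $1/M_2(N_k)\geq1/(2N_k+1)$. Together with~\eqref{eq:increment} and $M_{2k}\geq1$, this gives
\begin{equation*}
M_{2k}\leq2k(n+1)M_k^2,
\qquad
M_{2k+1}\leq4k(n+1)M_{2k}\leq8k^2(n+1)^2M_k^2 .
\end{equation*}

We now show by induction that $M_k\leq B_n^{k-1}/k^2$. This holds for $k=1$. If it holds for $k$, then
\begin{equation*}
M_{2k}\leq\frac{2B_n^{2k-1}}{9k^3}\leq\frac{B_n^{2k-1}}{(2k)^2},
\qquad
M_{2k+1}\leq\frac{8B_n^{2k}}{81k^2}\leq\frac{B_n^{2k}}{(2k+1)^2},
\end{equation*}
where the last step uses $2k+1\leq3k$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:optimal}}
\label{app:optimal}

\begin{IEEEproof}
Let $\Phi$ be the amplification, let $k=\lceil\kappa\rceil$, and let $R$ be Bernoulli with parameter $p$. Then $R[\varphi]\leq np$ and $R[1-\varphi]=(1-p)^n$. For a string $x$ with $j$ ones,
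\begin{equation*}
\Phi(x)\,p^j(1-p)^{N-j}\leq R[\Phi]\leq M(np)^\kappa .
\end{equation*}
Letting $p\downarrow0$ shows that $\Phi(x)=0$ whenever $j\leq k-1$. Taking $p=1$ in the bound on $R[1-\Phi]$ gives $\Phi(1,\ldots,1)=1$, so $N\geq k$. Counting the strings with $k-1$ ones now gives
\begin{equation*}
\binom N{k-1}p^{k-1}(1-p)^{N-k+1}\leq R[1-\Phi]\leq M(1-p)^{\kappa n}.
\end{equation*}
Letting $p\uparrow1$ yields $N+1\geq\kappa n+k\geq\kappa(n+1)$. If $\kappa=k$ and equality holds, the same limit yields $M\geq\binom N{k-1}$. This equals one for $k=1$, and for $k\geq2$ it is at least $(N/(k-1))^{k-1}\geq(n+1)^{k-1}$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:renyi}}
\label{app:renyi}

\begin{IEEEproof}
Fix $0<\varepsilon<e^{-(n+1)r}/B_n$. For $N\geq n$, put $k=\lfloor(N+1)/(n+1)\rfloor$. Apply Theorem~\ref{thm:integer} to a test of level $\varepsilon$ on $n$ observations, and ignore the unused observations. For all large $N$, the resulting Type I error is at most
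\begin{equation*}
(B_n\varepsilon)^k\leq e^{-(k+1)(n+1)r}\leq e^{-Nr}.
\end{equation*}
Taking the infimum over tests gives $\beta_N^\star(e^{-Nr})\leq(B_n\beta_n^\star(\varepsilon))^k$. Since $k/N\to1/(n+1)$, it follows that $B_n\beta_n^\star(\varepsilon)\geq e^{-(n+1)E(r)}$.

Mixing tests shows that $\beta_n^\star$ is convex on $(0,1)$, and hence continuous. Letting $\varepsilon\uparrow e^{-(n+1)r}/B_n$ proves~\eqref{eq:renyi}. Under the additional assumptions, the identity~\eqref{eq:vera} is \cite[Thm.~4]{vera}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:free}}
\label{app:free}

\begin{IEEEproof}
Group the observations into blocks of size $b=\lceil n/m\rceil$, and regard each block as one observation in $\mathcal X^b$. The given test needs $n'=\lceil n/b\rceil\leq m$ blocks, and $N'=\lfloor N/b\rfloor$ blocks are available. With $d=b-1<n/m$, we have $bN'\geq N-d$ and $b(n'+1)\leq n+1+2d$. Therefore
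\begin{equation*}
\frac{N'}{n'+1}\geq\frac{N}{n+1}\cdot\frac{1-1/m}{1+2/m}\geq\gamma .
\end{equation*}
If $\gamma\leq1$, the given test is itself the required amplification. If $\gamma>1$, then $N'>n'$, and we apply Theorem~\ref{thm:main} on $\mathcal X^b$. We may replace $A_{n'}$ by $A_m$. We may also lower the power to $\gamma$, because the bound is trivial when its base exceeds one. This proves the first assertion.

It follows that $\rho_N^\star\leq(A_m\rho_n^\star)^\gamma$. For $\gamma>1$ the argument is that of Corollary~\ref{cor:scaling}, and for $\gamma\leq1$ it suffices that $\rho_N^\star\leq\rho_n^\star\leq1$. In~\eqref{eq:free} we may assume that $L>11$, since otherwise the bound exceeds one. Take $m=\lceil L\rceil$. Then
\begin{equation*}
(1-3/m)(L-\log A_m)\geq L-\log A_m-3\geq L-3\log(L+2)-3\log12-3,
\end{equation*}
and $3\log12+3<11$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:statistics}}
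\label{app:statistics}

\begin{IEEEproof}
Take $\theta$ and $\mathcal J$ from Lemma~\ref{lem:colouring}, and let $v_I$ be the value of $\tau_n$ on the $n$ smallest indices of $I$. Define $\tau_N$ as the largest of the finitely many values $v=v_I$ for which
\begin{equation*}
\{S:(I',S)\in\mathcal J,\ v_{I'}\geq v\}
\end{equation*}
is $\theta$-balanced. The smallest value qualifies, by Lemma~\ref{lem:colouring} with every set coloured red.

If $\tau_N\geq t$, then the family corresponding to $v_I\geq t$ is $\theta$-balanced. If $\tau_N\leq t$, then the family corresponding to $v_I>t$ is not, so by Lemma~\ref{lem:colouring} the family corresponding to $v_I\leq t$ is. Lemma~\ref{lem:balanced} and $|\mathcal J|\leq C$ give both bounds.
\end{IEEEproof}

%##################################################
\end{document}
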